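# Exact Promotion Planning under Equal-Weight Memory, and Densest *k*-Subgraph on Unit Interval Graphs, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promotion raises current sales and depresses later ones, so the weeks of a promotion calendar interact. Cohen, Leung, Panchamgam, Perakis and Smith treat the resulting problem as intractable and approximate it by a linear program. We study their additive demand model with two prices, equal weights on the last $M$ prices, a limit on the number of promotions and no separation rule. We prove that an optimal calendar can be found in time polynomial in both the horizon and $M$, for arbitrary weekly demands and costs. The problem is a vertex-weighted densest $k$-subgraph problem on a unit interval graph. Consequently, densest $k$-subgraph and minimum bisection are solvable in polynomial time on unit (equivalently, proper) interval graphs. This settles the proper interval case of a question that goes back to Corneil and Perl (1984). The degree of the polynomial is a very large absolute constant.

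*Key words:* Promotion Optimization, Supermodular Maximization, Densest Subgraph, Unit Interval Graphs

## 1. Introduction

Shoppers who stock up during a promotion buy less in the following weeks. A retailer with a limited number of promotions must therefore value each one together with its neighbors. Cohen et al. (2017) formalize this task as the Promotion Optimization Problem (POP). They drop the interactions between promotions, solve the remaining linear program, and bound the loss in terms of the demand parameters.

Whether such a loss is necessary is unclear even in a basic case. Suppose that there is one promotional price, and that each promotion removes a fixed amount of demand in each of the next $M$ weeks. Cohen et al. use such equal weights as a stress test for long memory. Without the limit on promotions, the problem is a minimum cut. With the limit, the natural dynamic program remembers which of the last $M$ weeks were promoted, and so has $2^M$ states. We show that polynomially many states suffice, and that they can be found.

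### Contributions

- *We solve the two-price additive POP with equal weights and no separation rule exactly, in polynomial time.* The memory, the horizon and the limit are all part of the input.

- *We place densest $k$-subgraph and minimum bisection on unit interval graphs in P.* The algorithm allows arbitrary vertex weights.

- *We show that promotion counts nearly determine a good calendar.* Suppose that two calendars have the same counts in sufficiently many consecutive blocks of $M$ weeks. Then either they almost agree on a long stretch of those blocks, or a simple exchange of weeks improves one of them. The number of blocks needed is an absolute constant.

## 2. Literature review

This work draws on promotion planning and on graph algorithms. The general POP is NP-hard (Cohen et al. 2017). Cohen et al. (2020) give an exact method that is exponential in the memory. Efficient algorithms are known in cases where one number summarizes the price history, as with smoothed reference prices (Chen et al. 2017), and for high-low policies under peak-end demand (Cohen-Hillel et al. 2023). Without a cardinality constraint, supermodular quadratic objectives reduce to minimum cuts (Picard and Ratliff 1975).

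Corneil and Perl (1984) prove that densest $k$-subgraph is NP-hard on chordal graphs, and leave the interval case open. Later work gives an exact algorithm when only consecutive maximal cliques intersect (Liazi et al. 2007), a constant-factor approximation for proper interval graphs (Backer and Keil 2010), and an approximation scheme for interval graphs (Nonner 2016). A preprint of Mertzios (2005) announces a polynomial algorithm. The subsequent literature continues to treat both the interval and the proper interval cases as open, and we use nothing from that preprint. Minimum bisection is NP-hard on unit disk graphs (Díaz and Mertzios 2017).

Several of our tools have precedents. Our blocks are the columns of the bubble model of Heggernes et al. (2009). The dynamic program for a bounded number of blocks is of the kind that Kratochvíl et al. (2020) use for maximum cut. Replacing two sets by their union and intersection is standard uncrossing. Alternately refining and pruning lists of partial solutions resembles the method of Landau et al. (2015) for quantum spin chains.

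Sections 3 and 4 give the model and the main theorem. Section 5 studies exchanges, Section 6 presents the algorithm, and Section 7 concludes. Two proofs are deferred to the appendices.

## 3. Model and Assumptions

We consider one item and use the following notation.

- $T$: the number of weeks.
- $M\le T$: the length of the memory, with $M\ge1$.
- $L$: the maximum number of promotions.
- $q^0>q^1$: the regular and promotional prices.
- $c_t$: the unit cost in week $t$.

A *calendar* is a set $X$ of promoted weeks. The price $p_t$ is $q^1$ if $t\in X$ and $q^0$ otherwise. The only business rule is $|X|\le L$.

**ASSUMPTION 1.** *For some $\theta>0$, demand in week $t$ is*
$$d_t=f_t(p_t)-\theta\,|X\cap\{t-M,\dots,t-1\}|.$$

All data are rational. The functions $f_t$ are arbitrary and may include seasonality and trend.

## 4. Problem Formulation

Call two distinct weeks *adjacent* if they differ by at most $M$, and call an adjacent pair an *edge*. Let $e(X)$ be the number of edges within $X$. Expanding the profit $POP(X)=\sum_t(p_t-c_t)d_t$ gives
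$$POP(X)=POP(\emptyset)+\sum_{t\in X}b_t+(q^0-q^1)\theta\,e(X),\tag{1}$$
where $b_t=POP(\{t\})-POP(\emptyset)$. This decomposition is due to Cohen et al. (2017), whose linear program omits the last term.

For a set $V\subseteq\{1,\dots,T\}$, rational weights $h_t$ and an integer $0\le k\le|V|$, consider
$$\max\Big\{F(X)=\sum_{t\in X}h_t+e(X)\;:\;X\subseteq V,\ |X|=k\Big\}.\tag{P}$$

**THEOREM 1.** *A deterministic algorithm solves (P) with $T^{O(1)}$ additions and comparisons. The exponent is an absolute constant.*

The proof is in Section 6. We first record the consequences.

**COROLLARY 1.** *The following problems are solvable in polynomial time:*

1. *The POP of Section 3.*
2. *Maximizing the number of induced edges plus the total vertex weight over the $k$-vertex subsets of a unit interval graph.*
3. *Finding a minimum cut with prescribed side sizes in a unit interval graph.*

*Proof.* For part 1, divide (1) by $(q^0-q^1)\theta$ and try every $k\le \min\{L,T\}$.

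For part 2, compute points $r_v$ for the $n$ vertices such that $u$ and $v$ are adjacent exactly when $|r_u-r_v|\le1$ (Corneil et al. 1995). By shortening long gaps, shrinking slightly and perturbing, we may assume that the points lie in $[0,3n]$ and have distinct fractional parts. Set $M=n$. Assign $v$ to week $n\lfloor r_v\rfloor+y_v$, where $y_v\in\{1,\dots,n\}$ is the rank of its fractional part. This preserves both adjacency and non-adjacency.

For part 3, the number of edges leaving $X$ is $\sum_{v\in X}\deg v-2e(X)$. Take $h_v=-\deg(v)/2$. $\square$

## 5. Exchanges between Calendars

**Notation.** Place week $t$ at the point $(t-\frac12)/M$. Two weeks are then adjacent exactly when their distance is at most 1. *Grid points* are the multiples of $1/M$, so no week lies on a grid point. For an integer $j$, *block* $j$ consists of the weeks in $(j,j+1)$. Each block is a clique, and all other edges join consecutive blocks.

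Two calendars $X,Y$ define a *signing* of their symmetric difference: weeks of $X\setminus Y$ are $+$, and weeks of $Y\setminus X$ are $-$. When discussing a signing, we ignore all unsigned weeks. An edge is *mixed* if its ends have opposite signs. A block is *balanced* if it has equally many weeks of each sign. We then write $a_j$, or $a_j(X,Y)$, for that number. A balanced block contains $a_j^2$ mixed edges.

An *exchange* chooses at most four disjoint intervals and gives all signed weeks in each interval a common sign. It must leave the total number of $+$ signs unchanged. Its *gain* is the decrease in the number of mixed edges.

The new signs, together with $X\cap Y$, define calendars $X',Y'$ of the same sizes as $X,Y$. They satisfy
$$F(X')+F(Y')=F(X)+F(Y)+\text{gain}.\tag{2}$$
Indeed, an edge between signed weeks contributes 0 to $F(X)+F(Y)$ if it is mixed and 1 otherwise. No other contribution depends on the signs.

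To *sort* an interval is to rearrange its signs so that all $+$ signs come first. This is an exchange. A grid point of the closed interval that separates the two groups is a *wall*.

The *window* at a grid point $x$ is $(x-1,x+1)$. We define:

- $\Phi(x)$: the sum of the signs in the window.
- $\Gamma(x)$: the number of mixed edges inside the window.
- $W(x)$: the number of edges, mixed or not, that cross $x$.
- $\operatorname{cut}(x)$: the number of mixed edges inside $(x,\infty)$.
- $\mu(x)$: the minimum, over grid points $t$, of the number of mixed edges inside $(x,\infty)$ but not inside the window at $t$.

One window is omitted in $\mu$ because rearranging the signs of an isolated clique gains nothing. Note that $\mu$ is non-increasing.

**LEMMA 1 (Cost of a wall).** *Suppose that all blocks to the right of $0$ are balanced. Let $u=s_0<s_1<\cdots$ be an infinite sequence of grid points with $u\le0$, $s_{i+1}-s_i\le1$ and $|\Phi(s_i)|\le\varepsilon$. Then every grid point $t\ge u$ satisfies*
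$$W(t)\le \operatorname{cut}(u-1)-\tfrac18\mu(u)+2(2|u|+3)^2\varepsilon^2.$$

The proof is in Appendix A.

**LEMMA 2.** *If every block is balanced, then sorting all signed weeks gains at least $\frac18\sum_j a_j^2$, where the sum omits at most three blocks.*

*Proof.* Translate by an integer so that all signed weeks are to the right of 0. Apply Lemma 1 with $s_i=i$ and $\varepsilon=0$. Sorting leaves $W(t)$ mixed edges, where $t$ is the wall, so it gains at least $\mu(0)/8$. A window meets at most three blocks. $\square$

An algorithm can afford to record only a constant number of block counts. We therefore need a version of Lemma 2 that assumes balance only locally. For a positive integer $B$, call a signing *$B$-stable around an interval $J$* if, for every $d\ge0$, no exchange confined to within distance $d$ of $J$ gains more than $4(d+2)B^2$.

**LEMMA 3.** *There is an absolute constant $\Lambda$ with the following property. Let $A\ge B$ and $\nu$ be positive integers. Suppose that:*

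1. *The signing is $B$-stable around $(-1,\nu+3)$, and all blocks in this interval are balanced.*
2. *$a_j\le A$ for $\nu-1\le j\le\nu+2$.*
3. *$\max\{a_\nu,a_{\nu+1}\}\ge B$.*

*Then the restriction of the signing to $(-\infty,\nu)$ has $\mu(0)<\Lambda A^2$.*

The proof is in Appendix B. It shows that a large $\mu(0)$ forces $\mu$ to grow exponentially toward the left until one sign takes over. Sorting from that point then contradicts stability.

Put $w_0=2\cdot10^5$.

**PROPOSITION 1 (Counts nearly determine the calendar).** *There is an absolute constant $w$ with the following property. Let $J$ consist of $w$ consecutive balanced blocks, and let the signing be $B$-stable around $J$. Then $J$ contains $w_0$ consecutive blocks on which $\sum_j a_j^2\le128B^2$, after omitting at most three of them.*

*Proof.* Call an integer $x$ in the interior of $J$ *narrow* if $a_{x-1},a_x\le B$. At most $4B^2$ edges cross a narrow point.

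Suppose that two narrow points are at least $w_0$ apart, and sort the interval between them. By Lemma 2 applied to that interval, the gain is at least $\frac18\sum a_j^2-8B^2$, with at most three blocks omitted. By stability, the gain is at most $8B^2$. The claim follows.

Otherwise, $J$ contains a stretch of $w_1\ge(w-w_0)/2$ blocks with no narrow point in its interior. Choose four consecutive blocks of the stretch whose largest $a_j$ is as small as possible, and call that value $A$. One of the middle two blocks has $a_j>B$.

After a reflection if necessary, at least $(w_1-4)/2$ blocks of the stretch lie to the left of these four. Translate so that the stretch starts at $-1$, and number the four blocks $\nu-1,\dots,\nu+2$. The hypotheses of Lemma 3 hold.

By the choice of $A$, any four consecutive blocks in $(0,\nu)$ include one with $a_j\ge A$. Hence the restriction to $(-\infty,\nu)$ has $\mu(0)\ge(w_1/8-5)A^2$. This contradicts Lemma 3 once $w\ge w_0+16(\Lambda+5)$. $\square$

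## 6. The Algorithm

Fix an optimal solution $X^*$ of (P). It is used only in the analysis.

### 6.1. Anchors and Fillings

Divide the line into *zones* of $w$ consecutive blocks, with one spare block between consecutive zones. Number the zones so that $V$ lies strictly between zones $0$ and $m+1$, where $m\le T$.

An *anchor* of a zone is one of its blocks together with a subset of $V$ in that block. The anchor is *$B$-accurate* if substituting it into $X^*$ preserves the size of $X^*$ and lowers $F$ by at most $B^2$. No edge joins different zones, so the losses from substituting anchors in different zones add.

Given two anchors and a count for each block between them, a *filling* is a choice of weeks with those counts that maximizes $F$.

For $O(w)$ blocks, a filling can be computed in time $T^{O(w)}$. The week in position $y$ of block $j$ is adjacent to the week in position $y'$ of block $j+1$ exactly when $y'\le y$. Process the weeks by increasing position, breaking ties by decreasing block, with the anchor decisions fixed. Selecting a week of block $j$ adds its weight, plus the numbers selected so far in blocks $j$ and $j+1$. The vector of running counts therefore suffices as the state of a dynamic program.

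The algorithm keeps a list of at most $w(T+1)^w$ anchors for each zone. Each zone outside $1,\dots,m$ keeps a single empty anchor.

**PROPOSITION 2 (Refinement).** *Suppose that every list contains a $B$-accurate anchor, for a given positive integer $B$. In time $T^{O(w)}$, one can compute new lists, with the same size bound, each containing a $(B/2)$-accurate anchor. If $B=1$, each new list contains an anchor that agrees with $X^*$.*

*Proof of Theorem 1.* Start with $B$ equal to the least power of two that is at least $T$. For one block of each zone and every possible count, list a set of weeks of largest total weight. The set with the correct count loses at most $T^2$, so it is $B$-accurate.

Apply Proposition 2 with $B,B/2,\dots,1$. Every list now contains an anchor that agrees with $X^*$.

Finally, run a dynamic program across the zones. Its state is the current anchor and the number of weeks selected so far. Its transitions are the fillings between anchors of consecutive zones, over all count vectors. The best result of size $k$ has value at least $F(X^*)$. $\square$

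### 6.2. The Refinement Step

We describe the new list for a zone $z\in\{1,\dots,m\}$. Every zone is processed using the old lists.

**Plans.** A *seed*, or plan of radius 1, consists of listed anchors in zones $z-1$ and $z+1$ and a filling between them. Compute one seed for each pair of anchors and each count vector.

A plan of radius $r+1$ extends a plan of radius $r$ by listed anchors in zones $z\pm(r+1)$ and by fillings of the two new gaps. All count vectors are allowed. We stop at radius $R=m+1$, where a plan is a complete calendar.

The *label* of a plan consists of its radius, its seed, its two outermost anchors and its size. Let $J_r$ be the open interval between zones $z-r$ and $z+r$.

**Pruning.** Initially no label is forbidden. Repeat the following two steps until the second forbids nothing.

1. Store the seeds whose labels are not forbidden. For $r=2,\dots,R$, generate all extensions of the stored plans of radius $r-1$. For each resulting label that is not forbidden, store one plan of largest $F$.
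2. For every $r$ and every ordered pair $X,Y$ of stored plans of radius $r$, try all exchanges confined to $J_r$. If one gives $F(X')>F(X)+2rB^2$, forbid the label of $X$.

Step 1 rebuilds the stored plans from scratch each time.

**Output.** Group the stored plans of radius $R$ by their vector of block counts on zone $z$. Choose one representative from each group. Put its $w$ blocks in zone $z$ on the new list.

The new list has at most $w(T+1)^w$ anchors. There are $T^{O(w)}$ labels and $O(T^8)$ exchanges per pair of plans. Every repetition except the last forbids a new label, so the running time is $T^{O(w)}$.

### 6.3. Proof of Proposition 2

Choose a $B$-accurate anchor from each old list. Let $P_r$ be the plan of radius $r$ built from these anchors and the block counts of $X^*$. Let $O_r$ be the part of $X^*$ beyond the outermost anchors of $P_r$. The plan uses $2r$ anchors and its fillings are optimal, so
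$$F(P_r\cup O_r)\ge F(X^*)-2rB^2.\tag{3}$$

*Step 1: The label of $P_r$ is never forbidden.* Suppose that none of the labels of $P_1,\dots,P_R$ has been forbidden so far. The value added by extending a plan depends on that plan only through its outermost anchors. By induction on $r$, some plan $X$ is therefore stored under the label of $P_r$, and $F(X)\ge F(P_r)$.

An exchange confined to $J_r$ preserves the size and the outermost anchors of $X$. If it gave $F(X')>F(X)+2rB^2$, then (3) would imply $F(X'\cup O_r)>F(X^*)$. This is impossible, since $|X'\cup O_r|=k$.

*Step 2: Surviving plans are stable.* At termination, let $X$ be the stored plan with the label of $P_R$, and let $Y$ be the representative of its group. Both have the block counts of $X^*$ on zone $z$. On that zone, $X$ agrees with its seed $P_1$.

For every $r$, both $X$ and $Y$ extend stored plans of radius $r$. An exchange confined to $J_r$ changes the value of each full plan by the same amount as that of its radius-$r$ part. By the stopping rule and (2), its gain is at most $4rB^2$.

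Every week within distance $d$ of zone $z$ lies in $J_r$ for $r=\min\{\lceil d\rceil+1,R\}$. Thus the signing of $X,Y$ is $B$-stable around zone $z$.

*Step 3: $Y$ is close to $X^*$ on three consecutive blocks.* Proposition 1 gives $w_0$ consecutive blocks of zone $z$, of which at most $3+128\cdot400$ have $a_j(X,Y)>B/20$.

The calendars $P_1\cup O_1$ and $X^*$ have equal counts in every block. By (2), (3) and the optimality of $X^*$, no exchange between them gains more than $2B^2$. By Lemma 2, at most $3+16\cdot400$ blocks of zone $z$ have $a_j(X,X^*)>B/20$.

These exceptions number at most $57{,}606<\lfloor w_0/3\rfloor$. Hence zone $z$ has three consecutive blocks $j-1,j,j+1$, each with $a_i(Y,X^*)\le B/10$.

*Step 4: Block $j$ of $Y$ is accurate.* The seed of $Y$ is an optimal filling. So block $j$ of $Y$ is at least as good as block $j$ of $X^*$ when the neighboring blocks are those of $Y$.

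Now replace the neighboring blocks by those of $X^*$. For each week of block $j$, the number of selected neighbors changes by at most $2B/10$. The two choices for block $j$ differ in at most $2B/10$ weeks. Substituting block $j$ of $Y$ into $X^*$ therefore loses at most $B^2/25\le(B/2)^2$.

If $B=1$, the integer $a_j(Y,X^*)$ is zero, so this anchor agrees with $X^*$. $\square$

## 7. Conclusions

With two prices, additive equal-weight memory and a single promotion limit, long memory does not make promotion planning intractable. The same algorithm solves densest $k$-subgraph and minimum bisection on unit interval graphs.

The constant $w$ is far too large for implementation, so the result classifies the problem and does not replace the linear program in practice. The proof does not cover unequal lag weights, general price ladders, separation rules or general interval graphs.

## References

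Backer, J., J. M. Keil. 2010. Constant factor approximation algorithms for the densest k-subgraph problem on proper interval graphs and bipartite permutation graphs. *Information Processing Letters* **110**.

Chen, X., P. Hu, Z. Hu. 2017. Efficient algorithms for the dynamic pricing problem with reference price effect. *Management Science* **63**.

Cohen, M. C., S. Gupta, J. J. Kalas, G. Perakis. 2020. An efficient algorithm for dynamic pricing using a graphical representation. *Production and Operations Management* **29**.

Cohen, M. C., N.-H. Z. Leung, K. Panchamgam, G. Perakis, A. Smith. 2017. The impact of linear optimization on promotion planning. *Operations Research* **65**.

Cohen-Hillel, T., K. Panchamgam, G. Perakis. 2023. High-low promotion policies for peak-end demand models. *Management Science* **69**.

Corneil, D. G., H. Kim, S. Natarajan, S. Olariu, A. P. Sprague. 1995. Simple linear time recognition of unit interval graphs. *Information Processing Letters* **55**.

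Corneil, D. G., Y. Perl. 1984. Clustering and domination in perfect graphs. *Discrete Applied Mathematics* **9**.

Díaz, J., G. B. Mertzios. 2017. Minimum bisection is NP-hard on unit disk graphs. *Information and Computation* **256**.

Heggernes, P., D. Meister, C. Papadopoulos. 2009. A new representation of proper interval graphs with an application to clique-width. *Electronic Notes in Discrete Mathematics* **32**.

Kratochvíl, J., T. Masařík, J. Novotná. 2020. U-bubble model for mixed unit interval graphs and its applications: The MaxCut problem revisited. arXiv:2002.08311.

Landau, Z., U. Vazirani, T. Vidick. 2015. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics* **11**.

Liazi, M., I. Milis, F. Pascual, V. Zissimopoulos. 2007. The densest k-subgraph problem on clique graphs. *Journal of Combinatorial Optimization* **14**.

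Mertzios, G. B. 2005. A polynomial algorithm for the k-cluster problem on interval graphs. arXiv:cs/0512046.

Nonner, T. 2016. PTAS for densest k-subgraph in interval graphs. *Algorithmica* **74**.

Picard, J.-C., H. D. Ratliff. 1975. Minimum cuts and related problems. *Networks* **5**.

## Appendix A: Proof of Lemma 1

Call the $s_i$ *chain points*, and put $\kappa=2\lceil|u|\rceil$. For a grid point $x\ge u$, let $H(x)$ be the number of mixed edges whose right end lies beyond $x$.

*Step 1: If $(x,x+1)$ contains $y$ weeks of one sign, then*
$$H(x)\ge\tfrac13(y-\kappa\varepsilon)_+^2.\tag{4}$$

Let $s(x)$ be the last chain point that is at most $x+1$. Then $s(x)>x$ and $s(s(x))>x+1$. So the number $i$ of applications of $s$ needed to take $x$ into $[0,\infty)$ is at most $\kappa$. We prove (4) with $i$ in place of $\kappa$, by induction on $i$.

If $i=0$, the $y$ weeks lie in two balanced blocks, with $y_1$ in one and $y_2$ in the other. Then $H(x)\ge y_1^2+y_2^2\ge y^2/2$.

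Now let $i\ge1$ and $s=s(x)$. Suppose that $y_1$ of the $y$ weeks lie before $s$ and $y_2$ lie after it. Let $o_1$ and $o_2$ count the weeks of the opposite sign in $(s-1,s)$ and $(s,s+1)$. The window at $s$ contains all $y$ weeks, so $o_1+o_2\ge y-\varepsilon$. Since $(s-1,s)$ is a clique,
$$H(x)\ge o_1y_1+H(s).$$

Put $y'=y-i\varepsilon$, which we may assume is positive. Let $\alpha\ge\beta$ be the two numbers $(o_2-(i-1)\varepsilon)_+/y'$ and $(y_2-(i-1)\varepsilon)_+/y'$. The induction hypothesis, and the fact that $(s,s+1)$ is a clique, give
$$H(s)\ge y'^2\max\{\alpha^2/3,\ \alpha\beta\}.$$

If $\alpha\ge1$, we are done. Otherwise $o_1y_1\ge y'^2(1-\alpha)(1-\beta)$, and it remains to check that
$$(1-\alpha)(1-\beta)+\max\{\alpha^2/3,\ \alpha\beta\}\ge\tfrac13 .$$

- If $\beta\le\frac13$, the left side is at least $\frac23(1-\alpha)+\frac13\alpha^2=\frac13+\frac13(1-\alpha)^2$.
- If $\frac13\le\beta\le\frac23$, it is at least a convex combination of $1-\beta$ and $\beta$.
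- If $\beta\ge\frac23$, it is at least $\alpha\beta\ge\frac49$.

*Step 2: A bound on $W(t)$.* Let $p_1,n_1$ count the $+$ and $-$ weeks in $(t-1,t)$, and let $p_2,n_2$ count those in $(t,t+1)$. Let $N$ be the number of non-adjacent pairs of equal sign in the window. Both halves of the window are cliques, so
$$W(t)-\Gamma(t)=p_1p_2+n_1n_2-N-p_1n_1-p_2n_2=(p_1-n_2)(p_2-n_1)-N.$$
The two factors sum to $\Phi(t)$. Hence, for every signing and every grid point,
$$W(t)\le\Gamma(t)+\tfrac14\Phi(t)^2-N.\tag{5}$$

*Step 3: A bound on $\Phi(t)$.* Let $G=\operatorname{cut}(u-1)-\Gamma(t)$. This counts the mixed edges inside $(u-1,\infty)$ that are not inside the window at $t$, so $G\ge\mu(u)$.

By the symmetry of the two signs, assume that $\Phi(t)\ge0$. Choose consecutive chain points $t_1\le t\le t_2$. Let

- $x_1$ count the $+$ weeks in $(t-1,t_2-1)$;
- $x_2$ count the $+$ weeks in $(t_1+1,t+1)$;
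- $z_1$ count the $-$ weeks in $(t_1-1,t-1)$;
- $z_2$ count the $-$ weeks in $(t+1,t_2+1)$.

Comparing the window at $t$ with the windows at $t_2$ and $t_1$ gives
$$x_1+z_2\ge\Phi(t)-\varepsilon,\qquad x_2+z_1\ge\Phi(t)-\varepsilon.$$

Since $t_2-t_1\le1$, no week of the first group is adjacent to one of the second. So $N\ge x_1x_2$. Every week of the first group is adjacent to every week of the third. These $x_1z_1$ mixed edges are counted by $G$, and they are distinct from the edges counted by $H(t+1)$. So $G\ge x_1z_1+H(t+1)$.

Put $\eta=(\kappa+1)\varepsilon$, $\phi=(\Phi(t)-\eta)_+$ and $\zeta=(z_2-\kappa\varepsilon)_+$. Then $x_1\ge(\phi-\zeta)_+$ and $x_2+z_1\ge\phi$. By (4),
$$N+G\ge(\phi-\zeta)_+\,\phi+\tfrac13\zeta^2\ge\tfrac13\phi^2 .$$
It follows that
$$\tfrac14\Phi(t)^2\le\tfrac14(\phi+\eta)^2\le\tfrac7{24}\phi^2+\tfrac74\eta^2\le\tfrac78(N+G)+2\eta^2 .$$
Substituting into (5) gives $W(t)\le\operatorname{cut}(u-1)-G/8+2\eta^2$. Since $\kappa+1\le2|u|+3$, the lemma follows. $\square$

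## Appendix B: Proof of Lemma 3

Choose $\Lambda$ so that
$$\Lambda(33/32)^j\ge16\cdot10^4(8j+9)^4\qquad\text{for all }j\ge0.$$
Put $E(d)=10^4(1+d)^4A^2$, and suppose that $\mu(0)\ge\Lambda A^2$.

Throughout, $\Phi,\Gamma,W,\operatorname{cut}$ and $\mu$ refer to the restriction of the signing to $(-\infty,\nu)$. In this restriction, all blocks to the right of $-1$ are balanced. At most $4A^2$ edges of the full signing cross $\nu$. So the true gain from sorting an interval to the left of $\nu$ is at least its gain in the restriction minus $4A^2$.

Let $\varepsilon(x)=20A(1+\max\{-x,0\})$, and call a grid point $x$ *neutral* if $|\Phi(x)|\le\varepsilon(x)$. All non-negative integers are neutral. Let $u\le0$ be the smallest neutral point such that consecutive neutral points in $[u,\infty)$ are at most 1 apart. For now, $u=-\infty$ is allowed.

*Step 1: $\mu$ grows exponentially until $u$.* Let $z=-d$ be a neutral point with $u\le z\le0$. Sort $(z,\nu)$, and let $t$ be the wall. The gain is at least
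$$\operatorname{cut}(z)-W(t)-W(z)-4A^2.$$

We have $\operatorname{cut}(z-1)\le\operatorname{cut}(z)+\Gamma(z)$. By (5), $W(z)\le\Gamma(z)+\varepsilon(z)^2/4$. Lemma 1, applied to the neutral points from $z$ onward with $\varepsilon=\varepsilon(z)$, bounds $W(t)$. Stability bounds the gain by $4(d+2)B^2$. Together these give
$$\tfrac18\mu(z)\le2\Gamma(z)+E(d).\tag{6}$$

We claim that
$$\mu(-8j)\ge(33/32)^j\Lambda A^2\qquad\text{whenever }u\le-8j.\tag{7}$$
This holds for $j=0$. Suppose that it holds at $x=-8j$, and that $u\le x-8$. Choose neutral points $z_1\in[x-2,x-1]$ and $z_2\in[x-7,x-6]$. By the choice of $\Lambda$, we have $\mu(z_i)\ge\mu(x)\ge16E(-z_i)$. So (6) gives $\Gamma(z_i)\ge\mu(x)/32$.

The windows at $z_1$ and $z_2$ lie in $(x-3,x)$ and $(x-8,x-5)$. Every window is disjoint from at least one of them. Hence $\mu(x-8)\ge\frac{33}{32}\mu(x)$, which proves (7).

Since $\mu$ is bounded, $u$ is finite. From now on, let $d=-u$. Taking $j=\lfloor d/8\rfloor$ in (7) yields
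$$\mu(u)\ge16E(d).\tag{8}$$

*Step 2: One sign can be cleared from $(u-1,u)$.* By the choice of $u$, no grid point in $[u-1,u)$ is neutral. Between consecutive grid points, $\Phi$ changes by at most 2, so it has constant sign on these points. The hypotheses are symmetric in the two signs, so assume that $\Phi>\varepsilon(u)$ there.

Let $Q$ be the set of $-$ weeks in $(u-1,u)$. For $v\in Q$, let $x$ be the grid point just before $v$. The neighbors of $v$ are the other weeks in the window at $x$, and possibly one more week. Their signs therefore sum to at least $\Phi(x)>\varepsilon(u)$. Changing $v$ to $+$ gains more than $\varepsilon(u)$, also after other weeks of $Q$ have been changed.

Put $b=\min\{|Q|,B\}$, and change the first $b$ weeks of $Q$ to $+$. By hypothesis 3, one of the blocks $\nu,\nu+1$ has at least $b$ weeks with sign $+$. Change the first $b$ of them to $-$. By hypothesis 2, each has at most $6A$ neighbors.

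These changes form an exchange on two intervals, within distance $d$ of $(-1,\nu+3)$. Its gain is at least
$$b\,(\varepsilon(u)-6A)=bA(14+20d)\ge0 .$$
If $b=B$, this contradicts stability. Hence $|Q|<B$, and the exchange leaves no $-$ week in $(u-1,u)$.

*Step 3: Sorting from $u$ contradicts stability.* After Step 2, the restricted signing still has balanced blocks to the right of 0 and the same value of $\mu(u)$. At the formerly neutral points in $[u,\infty)$, it satisfies
$$|\Phi|\le\varepsilon(u)+2B\le22A(1+d).$$

Now sort $(u,\nu)$, and let $t$ be the wall. All signed weeks in $(u-1,u)$ are $+$, so every remaining mixed edge inside $(u-1,\nu)$ crosses $t$. Lemma 1, applied to the restricted signing after Step 2, shows that the sorting gains at least
$$\tfrac18\mu(u)-2(2d+3)^2\big(22A(1+d)\big)^2-4A^2 .$$
By (8), this exceeds $E(d)$, and hence exceeds $4(d+2)B^2$.

Steps 2 and 3 together form a single exchange on at most four disjoint intervals, within distance $d$ of $(-1,\nu+3)$. Its gain exceeds $4(d+2)B^2$, which contradicts stability. $\square$
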